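# Lower Complexity Bounds for Splitting and Path-Following Methods for Gradient Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds are proved for the number of linear elliptic solves needed to minimize the Dirichlet energy subject to $|\nabla y|\le 1$, in dimension $n\ge2$ and in the worst case over bounded loads. On a ball, penalty splitting with alternating minimization has an $H^1$-error of exact order $N^{-1/2}$ after $N$ Poisson solves, even with the best update of the path parameter. Among all methods which alternate Poisson solves with rotation equivariant, uniformly Lipschitz pointwise operations, the optimal order on a ball is $N^{-1}$. If the linear solves are only guaranteed to have relative accuracy $\delta$, the latter lower bound extends, up to a factor $\log(1/\delta)$, to discontinuous equivariant operations and to Newton-type methods. Here a solve with coefficient contrast $\kappa$ is counted $\sqrt\kappa$ times. A weaker algebraic bound holds on every bounded Lipschitz domain, without symmetry assumptions, for methods with finite precision and limited global information.

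## Introduction

The elasto-plastic torsion problem reads

$$
\text{minimize }\ \frac12\int_\Omega|\nabla y|^2\,dx-\int_\Omega fy\,dx\quad\text{over } y\in H^1_0(\Omega)\quad\text{s.t. }\ |\nabla y|\le1\ \text{ a.e. in }\Omega. \tag{P}
$$

Here $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded Lipschitz domain, $f$ is the load, and $|\cdot|$ is the Euclidean norm. The unique solution is denoted by $y^*$.

Hintermüller and Rasch [14] study three path-following methods for (P), allowing also a variable threshold. Two of them introduce $p\approx\nabla y$, penalize the difference with a parameter $\gamma$, and alternate a Poisson solve with a pointwise update of $p$. The third applies a semismooth Newton method to the Moreau-Yosida regularization. In their tests the splitting schemes need many more iterations than the Newton scheme, and considerable effort goes into the update of $\gamma$. We ask how much can be gained by a better update, by a different splitting such as the augmented Lagrangian method ALG2 [11], or by a Newton method which avoids large values of $\gamma$.

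Lower bounds for first-order methods are known in abstract settings. Building on [15], Ouyang and Xu [16] show that the distance to the solution of a strongly convex problem with affine constraints cannot in general decay faster than $1/N$. Slowly converging instances of splitting schemes are given in [8]. In these works the linear operator or the subspaces are designed to defeat the method. They give no lower bound for (P), where the operator and the constraint are fixed and known, and only the load varies. For the obstacle problem, Papadopoulos and Hintermüller [17] prove that the discrete primal-dual active set method releases the active set only layer by layer, which concerns one particular algorithm. We know of no earlier lower bound for a class of methods applied to (P).

Our results concern the $H^1_0$-error in the worst case over $\|f\|_{L^\infty}\le F$, for a sufficiently large fixed $F$. In the first three, $\Omega$ is the unit ball.

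1. The two splitting schemes of [14], started from zero or from the unconstrained minimizer, have error at least $cN^{-1/2}$ after $N$ Poisson solves, for *every* sequence of path parameters. The update $\gamma_k=k-1$ attains this order (Theorems 3.2 and 5.2).
2. Every method composed of Poisson solves and rotation equivariant, uniformly Lipschitz pointwise operations has error at least $cN^{-1}$. This holds even if the operations are selected with knowledge of $y^*$. An accelerated dual scheme attains this order (Theorems 3.3 and 5.4).
3. Suppose the linear solves are only guaranteed to have relative accuracy $\delta$. Then the Lipschitz condition can be dropped, and variable coefficients of contrast $\kappa_k$ can be admitted. If $\sum_k\sqrt{\kappa_k}\le W$, the error is at least $c/(W\log(1/\delta))$ (Theorem 4.2). For the Newton method of [14] one has $\kappa_k=1+\gamma_k$.
4. On arbitrary domains and without equivariance, the error is at least of order $W^{-n/(n-1)}$, up to a power of $\log(1/\delta)$. This assumes solves of absolute accuracy $\delta\le1/(2W)$, solutions of size at most $1/\delta$, and a bound on the global information used for selecting the operations (Theorem 4.4).

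As is usual for complexity bounds, the difficult load depends on the number of steps.

All four bounds rest on one observation. In a plastic zone the solution satisfies the eikonal equation, which carries an oscillation of frequency $K$ undamped across a region where the load vanishes. An elliptic solve carries such an oscillation only over a distance of order $\sqrt\kappa/K$, and a pointwise operation does not move it at all.

Several tools are borrowed. Exponential weights are used as by Agmon [1] and Davies [7], and iterated Caccioppoli inequalities as by Bebendorf and Hackbusch [4]. Placing the relevant data far from where they are needed, and counting the bits which cross a moving cut, are ideas from distributed computation [18, 6]. The upper bounds use known techniques [5, 9, 19] and are included to establish sharpness.

**Notation.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, also for vector fields, and $\|\cdot\|_E$ for the norm of $L^2(E)$. The open unit ball is $B$, and $\mathbb S=\partial B$. We set $P(p)=p/\max(1,|p|)$ for $p\in\mathbb R^n$. By $\Pi$ we denote the orthogonal projection of $L^2(\Omega)^n$ onto $\nabla H^1_0(\Omega)$, and $y^\circ\in H_0^1(\Omega)$ solves $-\Delta y^\circ=f$. Generic constants $c,C>0$ depend only on $n$ and $\Omega$. After a translation and a dilation, which rescales the load by a constant factor, we assume $B\subset\Omega$. We use the shells

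$$
S_d=\{x:\ 0.3+d<|x|<0.7-d\}\quad(0\le d\le0.1),\qquad S=S_0,\qquad S'=S_{0.1}.
$$

Section 1 defines the classes of methods, and Section 2 constructs the loads. Splitting methods are treated in Section 3, and Newton-type methods with inexact solves in Section 4. Section 5 contains the upper bounds.

## 1. Classes of Methods

### 1.1. Penalty Splitting

We number the Poisson solves consecutively and let $\gamma_k$ be the path parameter used in the $k$-th solve. The inner and outer loops of Algorithms 2.1 and 2.3 in [14] then take the following form.

**Algorithm 1.1 (Penalty Splitting).** Let $T=P$ or $T=\frac12(I+P)$, and set $y_0=0$. For $k=1,2,\dots$:

i) *Update.* Select any $\gamma_k\ge0$.

ii) *Solve.* Compute $y_k\in H^1_0(\Omega)$ from
$$-(1+\gamma_k)\Delta y_k=f-\gamma_k\operatorname{div}T(\nabla y_{k-1}).$$

The choice $\gamma_1=0$ gives $y_1=y^\circ$, the starting point used in [14]. Exact and inexact path-following, with any stopping rules, produce particular sequences $(\gamma_k)$. Since

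$$
\nabla y_k=\frac{1}{1+\gamma_k}\nabla y^\circ+\frac{\gamma_k}{1+\gamma_k}\,\Pi T(\nabla y_{k-1}), \tag{1.1}
$$

the algorithm is a Halpern iteration [13] with anchor $\nabla y^\circ$. For upper bounds for such iterations in finite dimensions under Hölder error bounds, see [3].

### 1.2. Local-Global Methods

A *state* is a finite tuple of measurable scalar and vector fields on $\Omega$.

**Algorithm 1.2 (Local-Global Method).** Set $s_0=(f)$. For $k=1,\dots,N$:

i) *Local Step.* Select a Borel map $\Phi_k$, called a *rule*, and a number $\kappa_k\ge1$. Evaluate
$$(A_k,h_k,g_k,u_k)(x)=\Phi_k(x,s_{k-1}(x)).$$
Here $A_k$ must be a symmetric matrix field with $I\le A_k\le\kappa_kI$, $h_k\in L^2(\Omega)$, and $g_k\in L^2(\Omega)^n$. The state $u_k$ serves as memory.

ii) *Global Step.* Compute $w_k\in H^1_0(\Omega)$ from
$$-\operatorname{div}(A_k\nabla w_k)=h_k-\operatorname{div}g_k, \tag{1.2}$$
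and set $s_k=(u_k,w_k,\nabla w_k)$.

The output of the run is $w_N$, and its *work* is $\sum_{k=1}^N\sqrt{\kappa_k}$.

The form of the output is no restriction. If a field $g$ obtained by a local step approximates $\nabla y^*$, one more Poisson solve yields $\Pi g$, which is at least as accurate.

**Definition 1.3.** A rule is *isotropic* if $\Phi(Rx,Rs)=R\,\Phi(x,s)$ for all $R\in SO(n)$. Here $R$ acts trivially on scalars, by multiplication on vectors, and by $A\mapsto RAR^T$ on matrices. A *splitting method* is a local-global method in which $A_k=I$, $\kappa_k=1$, and $\Phi_k(x,\cdot)$ has a Lipschitz constant $L_k$ independent of $x$.

Algorithm 1.1 is an isotropic splitting method with $L_k$ bounded independently of $(\gamma_k)$. ALG2, written in terms of the scaled multiplier, is one with $L_k$ bounded independently of its penalty parameter. Relaxation and extrapolation with bounded coefficients preserve this property.

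The Newton step of [14] has the form (1.2) with an isotropic, discontinuous rule. With $p$ the gradient of the current iterate, its matrix is $I+\gamma_k(I-P'(p))$, where a generalized derivative is used if $|p|=1$. Thus $\kappa_k=1+\gamma_k$ is admissible.

Except in Section 4.3, we place no restriction on how the rules are *selected*. Line searches, residual tests and updates based on the path value functional are therefore covered.

### 1.3. Optimality Conditions

Suppose that $y\in H^1_0(\Omega)$ and $\mu\in L^2(\Omega)^n$ satisfy

$$
-\Delta y-\operatorname{div}\mu=f,\qquad|\nabla y|\le1,\qquad\mu\cdot\nabla y=|\mu|. \tag{OC}
$$

Then $y=y^*$, because every feasible $v$ satisfies $(\nabla y,\nabla(v-y))-(f,v-y)=(\mu,\nabla y-\nabla v)\ge0$.

## 2. A Family of Loads

### 2.1. Construction

The following loads all vanish on $S$, while their solutions differ on $S'$.

**Proposition 2.1.** *There are $\beta,F,c>0$, depending only on $n$, with the following property. To each $b\in C^\infty(\mathbb S)$ with $\|b\|_{C^2}\le\beta$ one can assign $f_b,y_b\in C_c^\infty(B)$ such that:*

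*(a) $y_b$ solves (P) with load $f_b$;*

*(b) $|f_b|\le F$, and $f_b=0$ on $S$;*

*(c) $\|\nabla(y_b-y_{b'})\|_{S'}\ge c\,\|\nabla_{\mathbb S}(b-b')\|_{L^2(\mathbb S)}$ for any two such functions $b,b'$;*

*(d) $f_{b\circ R}=f_b\circ R$ and $y_{b\circ R}=y_b\circ R$ for $R\in SO(n)$.*

*Proof.* Fix smooth functions with values in $[0,1]$ as follows:

- $\zeta_0\in C_c^\infty(0,1)$ equals $1$ on $[0.1,0.9]$;
- $\zeta_1\in C_c^\infty(0.1,0.9)$ equals $1$ on $[0.2,0.8]$;
- $\zeta_2\in C_c^\infty(0.2,0.8)$ equals $1$ on $[0.25,0.75]$.

Extend $b$ positively homogeneously of degree one, and put
$$X_b(\xi)=\xi+\zeta_0(|\xi|)\nabla b(\xi).$$
For small $\beta$ we have $|X_b(\xi)-\xi|\le0.01$, and $\nabla X_b-I$ has operator norm at most $1/(4n)$. Hence $X_b$ is a smooth diffeomorphism of $\mathbb R^n$ with $\frac12\le\det\nabla X_b\le2$.

We use the coordinates $x=X_b(t\nu)$ with $t>0$ and $\nu\in\mathbb S$. For $0.1\le t\le0.9$ we have $x=t\nu+\nabla b(\nu)$. Moreover, $\nabla X_b=I+t^{-1}\nabla^2b(\nu)$ is symmetric and fixes $\nu$. In this range, therefore,
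$$
\partial_tx=\nu,\qquad\nabla_xt=\nu,\qquad dx=\rho\,dt\,d\nu,\qquad\rho=t^{n-1}\det\big(I+t^{-1}\nabla^2b(\nu)\big).
$$
It follows that $\operatorname{div}(\sigma\nu)=\rho^{-1}\partial_t(\rho\sigma)$ for scalar functions $\sigma$. Also $c\le\rho\le2$ and $|\partial_t\rho|\le C$. Define
$$
y_b=\int_t^\infty\zeta_1(r)\,dr,\qquad\mu_b=-\zeta_2(t)\Big(\frac2\rho-1\Big)\nu,\qquad f_b=-\operatorname{div}(\nabla y_b+\mu_b).
$$
These functions are smooth and compactly supported in $B$. We have $\nabla y_b=-\zeta_1(t)\nu$, and $\zeta_1=1$ on the support of $\zeta_2$. So (OC) holds, which proves (a). Further,
$$
f_b=\rho^{-1}\partial_t\big((\zeta_1-\zeta_2)\rho+2\zeta_2\big) \tag{2.1}
$$
for $0.1\le t\le0.9$, and $f_b=0$ elsewhere. This is uniformly bounded and vanishes for $0.25\le t\le0.75$, which proves (b). Assertion (d) follows from $X_{b\circ R}=R^T\circ X_b\circ R$.

For (c), let $x=X_b(t\nu)$ with $0.45\le t\le0.55$. Then $x\in S'$, and $x=X_{b'}(t'\nu')$ with $0.43\le t'\le0.57$. Apply $Q=I-\nu\nu^T$ to the identity $t\nu+\nabla b(\nu)=t'\nu'+\nabla b'(\nu')$. This gives
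$$
\nabla_{\mathbb S}(b-b')(\nu)=t'Q(\nu'-\nu)+Q\big(\nabla b'(\nu')-\nabla b'(\nu)\big).
$$
For small $\beta$ the right hand side has norm at most $|\nu-\nu'|=|\nabla y_b(x)-\nabla y_{b'}(x)|$. Squaring and integrating with respect to $\rho\,dt\,d\nu$ yields (c). $\square$

From now on $F$ is this constant, and $\mathcal F=\{f\in L^\infty(\Omega):|f|\le F\}$.

### 2.2. Periodic Loads

Let $\Omega=B$ and $K\in\mathbb N$. Let $\theta$ be the polar angle in the $(x_1,x_2)$-plane, and let $R$ be the rotation by $\pi/K$ in this plane. For a field or tuple $s$ put
$$(Us)(x)=R^Ts(Rx),\qquad D=I-U,$$
with the action of Definition 1.3. The operator $U$ commutes with $\nabla$ and $\operatorname{div}$, and it preserves $L^2$-norms over radial sets. For an isotropic rule,
$$
U[\Phi(\cdot,s)]=\Phi(\cdot,Us). \tag{2.2}
$$

We call $s$ *periodic* if $U^2s=s$, and *antiperiodic* if $Us=-s$. If $s$ is periodic, then $Ds$ is antiperiodic. An antiperiodic $v\in H^1(B)$ contains only modes $e^{ij\theta}$ with $|j|\ge K$, and $|\partial_\theta v|\le|\nabla v|$ in $B$. Hence
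$$
\|\omega v\|\le K^{-1}\|\omega\nabla v\|\qquad\text{for every bounded radial function }\omega. \tag{2.3}
$$

**Lemma 2.2.** *There is $c_0=c_0(n)>0$ such that for every $K\in\mathbb N$ there exists a periodic load $f_K\in\mathcal F\cap C_c^\infty(B)$, vanishing on $S$, whose solution $y^*$ satisfies*
$$
2\|\nabla(v-y^*)\|\ge\frac{c_0}K-\|\nabla Dv\|_{S'}\qquad\text{for all }v\in H^1_0(B). \tag{2.4}
$$

*Proof.* Let $\zeta_3$ be smooth, equal to $0$ near $0$ and equal to $1$ near $1$. Put
$$b(\nu)=\beta_1K^{-2}\zeta_3(\nu_1^2+\nu_2^2)\cos K\theta.$$
For small $\beta_1=\beta_1(n)$ we have $\|b\|_{C^2}\le\beta$. Moreover, $b\circ R=-b$ and $\|\nabla_{\mathbb S}b\|_{L^2(\mathbb S)}\ge c/K$. Set $f_K=f_b$. By Proposition 2.1, this load is periodic and
$$\|\nabla Dy^*\|_{S'}=\|\nabla(y_b-y_{-b})\|_{S'}\ge c_0/K.$$
Now use $\|\nabla D(v-y^*)\|\le2\|\nabla(v-y^*)\|$. $\square$

## 3. Lower Bounds for Splitting Methods

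In this section $\Omega=B$, and all linear equations are solved exactly.

### 3.1. A Weighted Estimate

Let $\phi(x)=\operatorname{dist}(x,\mathbb R^n\setminus S)$ and $\omega=e^{\alpha\phi}$ with $0\le\alpha\le K/2$. Then $\omega=1$ outside $S$, and $\omega\ge e^{\alpha/10}$ on $S'$.

**Lemma 3.1.** *Let $w\in H^1_0(B)$ be antiperiodic with $-\Delta w=h-\operatorname{div}g$, where $h$ and $g$ are square integrable. Then, with $\tau=\alpha/K$,*
$$
\|\omega\nabla w\|\le(1+3\tau^2)\Big(\|\omega g\|+\frac2K\|\omega h\|\Big).
$$

*Proof.* Put $u=\omega w$, $Y=\alpha u\nabla\phi$ and $X_\pm=\nabla u\pm Y$. Since $u$ is antiperiodic, (2.3) gives $\|Y\|\le\tau\|\nabla u\|$ and $\|u\|\le\|\nabla u\|/K\le2\|X_+\|/K$.

We have $\omega\nabla w=X_-$ and $\nabla(\omega u)=\omega X_+$. Testing the equation with $\omega u$ therefore yields
$$
(X_-,X_+)=(\omega g,X_+)+(\omega h,u)\le\Big(\|\omega g\|+\frac2K\|\omega h\|\Big)\|X_+\|.
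$$
On the other hand,
$$
(X_-,X_+)=\|\nabla u\|^2-\|Y\|^2\ge\frac{1-\tau^2}{1+\tau^2}\big(\|\nabla u\|^2+\|Y\|^2\big)\ge\frac{1-\tau^2}{1+\tau^2}\|X_-\|\,\|X_+\|.
$$
Finally, $(1+\tau^2)/(1-\tau^2)\le1+3\tau^2$ for $\tau\le\frac12$. $\square$

The factor in this estimate has no term linear in $\tau$. This is the source of the square root in the next theorem.

### 3.2. Arbitrary Updates of the Path Parameter

**Theorem 3.2.** *Let $\Omega=B$. For every $N\in\mathbb N$ there is $f\in\mathcal F\cap C_c^\infty(B)$ such that, for both choices of $T$ and all $\gamma_1,\dots,\gamma_N\ge0$, the iterates of Algorithm 1.1 satisfy*
$$
\|\nabla(v-y^*)\|\ge cN^{-1/2}\qquad\text{for all }v\in\operatorname{conv}\{y_0,\dots,y_N\}.
$$

*Proof.* Fix $\alpha=\alpha(n)\ge1$ with $12F|B|^{1/2}e^{-\alpha/10}\le c_0/2$. Let $K=\lceil2\alpha\sqrt N\rceil$ and $f=f_K$. Then $\tau^2\le1/(4N)$.

By induction all $y_k$ are periodic, and
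$$
-\Delta Dy_k=\frac1{1+\gamma_k}Df-\frac{\gamma_k}{1+\gamma_k}\operatorname{div}D[T(\nabla y_{k-1})].
$$
The map $T$ is isotropic and nonexpansive, so $|D[T(\nabla y_{k-1})]|\le|\nabla Dy_{k-1}|$ pointwise. Since $Df$ vanishes on $S$, we have $\omega Df=Df$. By Lemma 3.1, the numbers $M_k=\|\omega\nabla Dy_k\|$ satisfy
$$
M_0=0,\qquad M_k\le(1+3\tau^2)\max\Big(M_{k-1},\frac2K\|Df\|\Big).
$$
Consequently $M_k\le2e^{3/4}\|Df\|/K\le12\|f\|/K$ for $k\le N$.

For every convex combination $v$ of the iterates we obtain
$$\|\nabla Dv\|_{S'}\le12e^{-\alpha/10}\|f\|/K\le c_0/(2K).$$
By (2.4), $\|\nabla(v-y^*)\|\ge c_0/(4K)$. $\square$

### 3.3. General Splitting Methods

**Theorem 3.3.** *Let $\Omega=B$. For every $\Lambda\ge1$ there is $f\in\mathcal F\cap C_c^\infty(B)$ such that every run of an isotropic splitting method with $\sum_{k=1}^N\log(2+L_k)\le\Lambda$ satisfies*
$$
\|\nabla(w_N-y^*)\|\ge c/\Lambda.
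$$
*In particular, if $L_k\le L$ with $L\ge1$, the worst-case error is at least $c/(N\log(2+L))$.*

*Proof.* Let $f=f_K$ and $\alpha=K/2$, with $K$ chosen below. By (2.2) and induction all states are periodic, and
$$|D(h_k,g_k,u_k)|\le L_k|Ds_{k-1}|\quad\text{pointwise}.$$
Put $M_k=\|\omega Ds_k\|$. Lemma 3.1 and (2.3) give
$$
\|\omega Dw_k\|\le\|\omega\nabla Dw_k\|\le6L_kM_{k-1}.
$$
Thus $M_k\le13L_kM_{k-1}\le(2+L_k)^3M_{k-1}$. Since $M_0=\|Df\|\le2F|B|^{1/2}$, we get
$$
\|\nabla Dw_N\|_{S'}\le2F|B|^{1/2}e^{3\Lambda-K/20}.
$$
For $K=\lceil C\Lambda\rceil$ with $C=C(n)$ large, the right hand side is at most $c_0/(2K)$. The assertion follows from (2.4). $\square$

## 4. Newton-Type Methods and Inexact Solves

We now admit variable coefficients and discontinuous rules. In return, the method must tolerate small errors in its linear solves.

Let $\hat w_k$ be the exact solution of (1.2), and put $|v|_A=(A\nabla v,\nabla v)^{1/2}$. A *solver* is a map which assigns to $(A_i,h_i,g_i,\kappa_i)_{i\le k}$ the function $w_k\in H^1_0(\Omega)$ used in the global step. It has

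- *relative accuracy* $\delta$ if always $|w_k-\hat w_k|_{A_k}\le\delta|\hat w_k|_{A_k}$;
- *absolute accuracy* $\delta$ if always $|w_k-\hat w_k|_{A_k}\le\delta$.

### 4.1. Nested Shells

Fix $W\ge1$ and $m\in\mathbb N$, and set $\Theta=20mW$. For a run of work at most $W$ define
$$
d_k=\frac1{10W}\sum_{i\le k}\sqrt{\kappa_i},\qquad\Sigma_k=S_{d_k}.
$$
Then $S=\Sigma_0\supset\Sigma_1\supset\dots\supset\Sigma_N\supset S'$.

In step $k$ put $d=\sqrt{\kappa_k}/\Theta$ and $G_j=S_{d_{k-1}+2jd}$ for $0\le j\le m$. Thus $G_0=\Sigma_{k-1}$ and $G_m=\Sigma_k$. For $1\le j\le m$ let $\chi_j$ be the continuous radial function which vanishes outside $S_{d_{k-1}+(2j-1)d}$, equals $1$ on $G_j$, and is affine in $|x|$ on the two open annuli in between. Denote the union of these annuli by $Z_j$. It has distance $d$ from the complement of $G_{j-1}$.

**Lemma 4.1.** *Let $v\in H^1(\Sigma_{k-1})$ satisfy $\operatorname{div}(A_k\nabla v)=0$ in $\Sigma_{k-1}$. Put*
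$$
\varepsilon_0=\Big(\int_{\Sigma_{k-1}}A_k\nabla v\cdot\nabla v\,dx\Big)^{1/2},\qquad\varepsilon_j=|\chi_jv|_{A_k}\quad(1\le j\le m).
$$
*Then $\|\nabla v\|_{G_{j-1}}\le\varepsilon_{j-1}$ and $\varepsilon_j\le\Theta\|v\|_{Z_j}$ for $1\le j\le m$.*

*Proof.* The first inequality follows from $A_k\ge I$. Testing the equation with $\chi_j^2v$ gives
$$\varepsilon_j^2=\int v^2A_k\nabla\chi_j\cdot\nabla\chi_j\,dx\le\kappa_kd^{-2}\|v\|_{Z_j}^2=\Theta^2\|v\|_{Z_j}^2.\qquad\square$$

### 4.2. Isotropic Rules

**Theorem 4.2.** *Let $\Omega=B$, $W\ge1$ and $0<\delta\le\frac12$. There are a load $f\in\mathcal F\cap C_c^\infty(B)$ and a solver of relative accuracy $\delta$ such that every run with this solver, isotropic rules and work at most $W$ satisfies*
$$
\|\nabla(w_N-y^*)\|\ge\frac{c}{W\log(1/\delta)}.
$$

*Proof.* Take $m=\lceil\log_2(1/\delta)\rceil$, $K=\lceil2\Theta\rceil$ and $f=f_K$. The solver returns
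$$
w_k=\hat w_k-\tfrac12\chi_mD\hat w_k \tag{4.1}
$$
if the work so far is at most $W$ and this function has relative accuracy $\delta$. Otherwise it returns $\hat w_k$.

We show by induction that $s_k$ is periodic and that $Ds_k=0$ on $\Sigma_k$. For $k=0$ this holds by Lemma 2.2.

Assume it for $k-1$. By (2.2), the tuple $(A_k,h_k,g_k,u_k)$ is periodic, and it is $U$-invariant on $\Sigma_{k-1}$. Hence $\hat w_k$ is periodic, and $\hat w_k$ and $U\hat w_k$ solve the same equation in $\Sigma_{k-1}$. Lemma 4.1 therefore applies to the antiperiodic function $v=D\hat w_k$. The invariance of $A_k$ on $\Sigma_{k-1}$ gives $\varepsilon_0\le2|\hat w_k|_{A_k}$. By (2.3),
$$
\varepsilon_j\le\frac\Theta K\|\nabla v\|_{Z_j}\le\frac12\varepsilon_{j-1}.
$$
Thus $\frac12|\chi_mv|_{A_k}\le2^{-m}|\hat w_k|_{A_k}\le\delta|\hat w_k|_{A_k}$, and the solver returns (4.1). This function is periodic. Since $Dv=2v$, we have $Dw_k=(1-\chi_m)v$, which vanishes on $\Sigma_k$. The induction is complete.

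In particular $\nabla Dw_N=0$ on $S'$, and (2.4) gives $\|\nabla(w_N-y^*)\|\ge c_0/(2K)$. $\square$

Consider a Newton path-following method on $B$ which guarantees a small error $\varepsilon$ for all $f\in\mathcal F$ and all solvers of relative accuracy $\delta$. By Theorem 4.2, its worst-case run satisfies
$$
\sum_{k=1}^N\sqrt{1+\gamma_k}\ \ge\ \frac{c}{\varepsilon\log(1/\delta)}. \tag{4.2}
$$
Here auxiliary Poisson solves, including those for the starting point, count with $\gamma_k=0$. Damping, multiplier shifts, and lifting steps composed of Poisson solves and isotropic rules cannot circumvent (4.2). A method with few linear solves must therefore use large path parameters.

**Remark 4.3.** Additional smoothness of the load changes only the exponents in these lower bounds. Let $j\in\mathbb N$ and multiply $b$ in Lemma 2.2 by $K^{-j}$. Then $b$ is bounded in $C^{j+2}$ uniformly in $K$. By (2.1), the load is bounded in $C^j$. Estimate (2.4) holds with $c_0K^{-1-j}$ in place of $c_0/K$, and $\|Df\|\le K^{-j}\|\partial_\theta^jDf\|\le C_jK^{-j}$. The proofs of Theorems 3.2, 3.3 and 4.2 then give the respective bounds raised to the power $1+j$, with constants depending on $j$.

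### 4.3. Arbitrary Rules and Arbitrary Domains

Without isotropy, the selection of the rules has to be restricted, since otherwise one could take $g_1=\nabla y^*$. A *catalogue* is a set $\mathcal C$ of finite sequences $(\Phi_k,\kappa_k)_{k\le N}$, fixed independently of the load. A method may choose its rules adaptively in any way, provided the resulting sequence belongs to $\mathcal C$. For instance, if its decisions depend on $H$ bits of norms, inner products or other global quantities, then it uses a catalogue with at most $2^H$ elements.

**Theorem 4.4.** *Let $\Omega\supset B$ be a bounded Lipschitz domain, $W\ge1$ and $0<\delta\le1/(2W)$. Put*
$$H=W^n\log^{n+1}(1/\delta).$$
*Let $\mathcal C$ be a catalogue of at most $e^H$ sequences, each of work at most $W$. There are a solver of absolute accuracy $\delta$ and a load $f\in\mathcal F\cap C_c^\infty(B)$ with the following property. Every run with this solver, with rules from $\mathcal C$, and with $|\hat w_k|_{A_k}\le1/\delta$ for all $k$, satisfies*
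$$
\|\nabla(w_N-y^*)\|\ge cH^{-1/(n-1)}.
$$

For $n=2$ the bound is $cW^{-2}\log^{-3}(1/\delta)$. After scaling, it applies to the square used in the tests of [14].

*Proof.* We construct a solver for which only few outputs on $S'$ are possible, and compare their number with the number of well separated solutions.

*Step 1: cube averages.* Take $m=\lceil\log_2(4/\delta^2)\rceil$ and $\vartheta=\delta/(4\Theta|B|^{1/2})$. Partition $\mathbb R^n$ into congruent cubes of diameter $1/(2\Theta)$. Let $\mathcal Q_k$ consist of the cubes which meet one of the sets $Z_1,\dots,Z_m$ of step $k$.

Since $d\ge1/\Theta$, a cube meeting $Z_j$ lies in $G_{j-1}$. In particular, the cubes of $\mathcal Q_k$ lie in $\Sigma_{k-1}$ and do not meet the annuli of earlier steps. The families $\mathcal Q_k$ are therefore disjoint, and
$$
\sum_k\#\mathcal Q_k\le C\Theta^n. \tag{4.3}
$$

Let $v$ be as in Lemma 4.1. Assume that $\varepsilon_0\le2/\delta$ and that the averages of $v$ satisfy $|v_Q|\le\vartheta$ for all $Q\in\mathcal Q_k$. Poincaré's inequality on the cubes gives
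$$\|v\|_{Z_j}\le|B|^{1/2}\vartheta+(2\Theta)^{-1}\|\nabla v\|_{G_{j-1}}.$$
Hence $\varepsilon_j\le\delta/4+\varepsilon_{j-1}/2$, and so
$$
|\chi_mv|_{A_k}\le\delta/2+2^{-m}\varepsilon_0\le\delta. \tag{4.4}
$$

*Step 2: the solver.* The *local data* of step $k$ are $\kappa_1,\dots,\kappa_k$ and the restriction of $(A_k,h_k,g_k)$ to $\Sigma_{k-1}$. A *candidate* is a weak solution $w\in H^1(\Sigma_{k-1})$ of (1.2) in $\Sigma_{k-1}$ with
$$\int_{\Sigma_{k-1}}A_k\nabla w\cdot\nabla w\,dx\le\delta^{-2}.$$
Its *message* is the integer vector $(\lfloor w_Q/\vartheta\rfloor)_{Q\in\mathcal Q_k}$. For each set of local data and each message which occurs, fix one candidate as a representative.

If the work so far is at most $W$ and $|\hat w_k|_{A_k}\le1/\delta$, the restriction of $\hat w_k$ is a candidate. Let $w'$ be the representative with the same message. The solver returns
$$w_k=\hat w_k+\chi_m(w'-\hat w_k).$$
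In all other cases it returns $\hat w_k$. By (4.4), applied to $v=w'-\hat w_k$, this solver has absolute accuracy $\delta$.

*Step 3: counting outputs.* Consider runs as in the theorem, for arbitrary loads vanishing on $S$. We have $s_0=0$ on $\Sigma_0$, and $w_k=w'$ on $\Sigma_k$. By induction, the restriction of $s_k$ to $\Sigma_k$ is determined by the element of $\mathcal C$ and the first $k$ messages.

Friedrichs' inequality gives $|(\hat w_k)_Q|\le C\Theta^{n/2}/\delta$. Since $\Theta\le C\delta^{-2}$, each entry of a message takes at most $\delta^{-C}$ values. By (4.3) and $\Theta\le CW\log(1/\delta)$, the restrictions $w_N|_{S'}$ of all such runs form a set $\mathcal O$ with
$$
\#\mathcal O\le e^H\delta^{-C\Theta^n}\le e^{C_1H}.
$$

*Step 4: counting solutions.* For large $K$ choose $M\ge\max(8,cK^{n-1})$ disjoint geodesic balls of radius $1/K$ in $\mathbb S$. By scaling a fixed bump function we find smooth functions $\varphi_1,\dots,\varphi_M$, one supported in each ball, with
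$$\|\varphi_i\|_{C^2}\le\beta,\qquad\|\nabla_{\mathbb S}\varphi_i\|^2_{L^2(\mathbb S)}\ge cK^{-n-1}.$$
We take them to be rotated copies of each other, so that their partial sums obey the same $C^2$-bound.

By the Varshamov-Gilbert bound [20, Lemma 2.9], there are at least $2^{M/8}$ vectors $e\in\{0,1\}^M$ with pairwise Hamming distance at least $M/8$. Let $b=\sum_ie_i\varphi_i$. By Proposition 2.1(c), the corresponding gradients $\nabla y_b$ have pairwise distance at least $c_1/K$ in $L^2(S')$.

Choose $K=\lceil CH^{1/(n-1)}\rceil$ with $C$ so large that $2^{M/8}>e^{C_1H}$. The gradient of an element of $\mathcal O$ is at distance less than $c_1/(2K)$ from at most one $\nabla y_b$. Hence some $\nabla y_b$ has distance at least $c_1/(2K)$ from all of them. The load $f=f_b$ has the asserted property. $\square$

## 5. Matching Upper Bounds

In this section $\Omega$ is convex with smooth boundary.

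### 5.1. A Bound for the Multiplier

The integrability of the multiplier is known from the theory of transport densities; see [9, 2]. We include a proof, along the lines of [9], of the quantitative form needed here.

**Lemma 5.1.** *For $f\in L^2(\Omega)$ there is $\mu$ such that $(y^*,\mu)$ satisfies (OC) and $\|\mu\|\le C(1+\|f\|)$.*

*Proof.* Choose $f_j\in C_c^\infty(\Omega)$ with $|f_j|\le j$ and $f_j\to f$ in $L^2(\Omega)$. Let $a_j$ be smooth and nondecreasing, with $a_j=1$ on $(-\infty,1]$ and $a_j=j$ on $[1+1/j,\infty)$. Let $y_j\in H^1_0(\Omega)$ solve
$$-\operatorname{div}\sigma_j=f_j,\qquad\sigma_j=a\nabla y_j,\qquad a=a_j(|\nabla y_j|^2).$$
This is the Euler equation of a smooth, uniformly convex integrand with bounded Hessian. By classical regularity theory [10], $y_j\in C^\infty(\overline\Omega)$.

We can write the equation as
$$-\Delta y_j=f_j/j-\operatorname{div}\big((1-a/j)\nabla y_j\big).$$
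The two data on the right are bounded by $1$ and $\sqrt2$, respectively. The global maximum estimate [10, Thm. 8.16] gives $\|y_j\|_{L^\infty}\le C$.

The field $\sigma_j$ is normal to $\partial\Omega$, and $\Omega$ is convex. Two integrations by parts [12, Thm. 3.1.1.1] therefore yield $\|\operatorname{div}\sigma_j\|^2\ge\int_\Omega\operatorname{tr}((\nabla\sigma_j)^2)\,dx$. Here
$$
\operatorname{tr}((\nabla\sigma_j)^2)=a^2|\nabla^2y_j|^2+4a\,a_j'(|\nabla y_j|^2)\,|\nabla^2y_j\nabla y_j|^2+(\nabla a\cdot\nabla y_j)^2.
$$
Hence $\|\nabla a\cdot\nabla y_j\|\le\|f_j\|$. Testing the equation with $ay_j$ and using $a\le1+|\sigma_j|$, we obtain
$$
\|\sigma_j\|^2=(f_j-\nabla a\cdot\nabla y_j,\,ay_j)\le C\|f_j\|(1+\|\sigma_j\|).
$$
Thus $\|\sigma_j\|\le C(1+\|f_j\|)$.

Along a subsequence, $y_j\rightharpoonup y$ in $H^1_0(\Omega)$ and $\mu_j:=(a-1)\nabla y_j\rightharpoonup\mu$ in $L^2(\Omega)^n$. The limit satisfies the equation in (OC) and the asserted bound. From $|\nabla y_j|\le(1+1/j)^{1/2}+|\sigma_j|/j$ we get $|\nabla y|\le1$. Finally, $|\mu_j|\le\mu_j\cdot\nabla y_j$, so
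$$
\|\mu\|_{L^1}\le\limsup_j\big((f_j,y_j)-\|\nabla y_j\|^2\big)\le(f,y)-\|\nabla y\|^2=(\mu,\nabla y).
$$
This forces $\mu\cdot\nabla y=|\mu|$ a.e. Hence (OC) holds and $y=y^*$. $\square$

The equation in (OC) is equivalent to $\nabla y^\circ-\nabla y^*=\Pi\mu$.

### 5.2. An Update of Optimal Order

**Theorem 5.2.** *Let $\Omega$ be smooth and convex, and let $f\in L^2(\Omega)$. With $\gamma_k=k-1$, both versions of Algorithm 1.1 satisfy*
$$\|\nabla(y_N-y^*)\|\le C(1+\|f\|)N^{-1/2}.$$

*Proof.* Put
$$e_k=\nabla(y_k-y^*),\qquad r_k=\nabla y_k-P(\nabla y_k),\qquad E_k=\|e_k\|^2-\tfrac34\|r_k\|^2.$$
Since $P$ is a projection and $|\nabla y^*|\le1$, we have $(e_k,r_k)\ge\|r_k\|^2$. For both choices of $T$ it follows that
$$
\|T(\nabla y_k)-\nabla y^*\|^2\le E_k,\qquad\|e_k\|^2\le4E_k.
$$
By (OC), $(\mu,e_k)\le(\mu,r_k)$. Equation (1.1) now gives
$$
(1+\gamma_k)\|e_k\|^2=(\mu,e_k)+\gamma_k\big(T(\nabla y_{k-1})-\nabla y^*,e_k\big)\le\|\mu\|\|r_k\|+\frac{\gamma_k}2\big(E_{k-1}+\|e_k\|^2\big).
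$$
Consequently,
$$
(2+\gamma_k)E_k\le\gamma_kE_{k-1}+2\|\mu\|\|r_k\|-\tfrac34(2+\gamma_k)\|r_k\|^2\le\gamma_kE_{k-1}+\frac{4\|\mu\|^2}{3(2+\gamma_k)}.
$$
Insert $\gamma_k=k-1$ and multiply by $k$. This yields $k(k+1)E_k\le(k-1)kE_{k-1}+\frac43\|\mu\|^2$. Summation gives $E_N\le\frac43\|\mu\|^2/(N+1)$, and Lemma 5.1 completes the proof. $\square$

### 5.3. A Splitting Method of Optimal Order

The following scheme is the accelerated dual proximal gradient method [5] applied to (P).

**Algorithm 5.3 (Accelerated Splitting).** Compute $y_0\in H^1_0(\Omega)$ from $-\Delta y_0=f$. Set $\mu_0=0$ and $q_{-1}=q_0=\nabla y_0$. For $k=1,\dots,N-1$:

i) *Extrapolate and Shrink.* Set $\mu_k=(I-P)\big(q_{k-1}+\frac{k-2}{k+1}(q_{k-1}-q_{k-2})\big)$.

ii) *Solve.* Compute $y_k\in H^1_0(\Omega)$ from $-\Delta y_k=f+\operatorname{div}\mu_k$, and set $q_k=\mu_k+\nabla y_k$.

With memory $(f,\mu_k,q_{k-1})$, this is an isotropic splitting method with $N$ Poisson solves and $L_k\le5$. We give the standard analysis, with errors treated as in [19].

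**Theorem 5.4.** *Let $\Omega$ be smooth and convex, and let $f\in L^2(\Omega)$. If the Poisson solves are exact or have relative accuracy $\delta\le1/(12N^2)$, then Algorithm 5.3 satisfies*
$$\|\nabla(y_{N-1}-y^*)\|\le C(1+\|f\|)/N.$$

*Proof.* Let $\mathcal G(\lambda)=\frac12\|\nabla y^\circ-\Pi\lambda\|^2$ and $\mathcal J(\lambda)=\mathcal G(\lambda)+\|\lambda\|_{L^1}$. By (OC),
$$
\mathcal J(\lambda)-\mathcal J(\mu)=\tfrac12\|\Pi(\lambda-\mu)\|^2+\|\lambda\|_{L^1}-(\lambda,\nabla y^*)\ge\tfrac12\|\Pi(\lambda-\mu)\|^2. \tag{5.1}
$$
The exact solutions of the Poisson problems satisfy $\nabla\hat y_k=\nabla y^\circ-\Pi\mu_k=-\mathcal G'(\mu_k)$. Put $Y=\max_{0\le k<N}\|\nabla\hat y_k\|$, $t_k=(k+1)/2$, $\mu_{-1}=0$, and
$$\eta_k=\mu_{k-1}+\frac{t_{k-1}-1}{t_k}(\mu_{k-1}-\mu_{k-2}).$$
Since $\mathcal G'$ is affine, we have $\mu_k=(I-P)(\eta_k-\mathcal G'(\eta_k)+\xi_k)$ with $\|\xi_k\|\le3\delta Y$.

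Thus $\mu_k$ minimizes $\mathcal M_k-(\xi_k,\cdot)$, where
$$\mathcal M_k(\lambda)=\mathcal G(\eta_k)+(\mathcal G'(\eta_k),\lambda-\eta_k)+\tfrac12\|\lambda-\eta_k\|^2+\|\lambda\|_{L^1}.$$
The function $\mathcal M_k$ is $1$-strongly convex and lies between $\mathcal J$ and $\mathcal J+\frac12\|\cdot-\eta_k\|^2$. Hence, for every $\lambda$,
$$
\mathcal J(\mu_k)\le\mathcal J(\lambda)+\tfrac12\|\lambda-\eta_k\|^2-\tfrac12\|\lambda-\mu_k\|^2+(\xi_k,\mu_k-\lambda).
$$

Choose $\lambda=(1-1/t_k)\mu_{k-1}+\mu/t_k$, and put $v_k=\mu_{k-1}+t_k(\mu_k-\mu_{k-1})-\mu$. Then $t_k(\mu_k-\lambda)=v_k$ and $t_k(\eta_k-\lambda)=v_{k-1}$. Define $V_k\ge0$ by
$$V_0=\|\mu\|,\qquad V_k^2=2t_k^2\big(\mathcal J(\mu_k)-\mathcal J(\mu)\big)+\|v_k\|^2\quad(k\ge1).$$
Using the convexity of $\mathcal J$, together with $t_1=1$ and $t_k^2-t_k\le t_{k-1}^2$, we obtain $V_k^2\le V_{k-1}^2+2t_k\|\xi_k\|V_k$. Hence $V_k\le V_{k-1}+2t_k\|\xi_k\|$.

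By (5.1), for $1\le k<N$,
$$
\|\nabla(\hat y_k-y^*)\|\le\frac{V_k}{t_k}\le\frac2{k+1}\big(\|\mu\|+3\delta N^2Y\big)\le\frac2{k+1}\Big(\|\mu\|+\frac Y4\Big).
$$
The final bound also holds for $k=0$, because $\nabla(\hat y_0-y^*)=\Pi\mu$. It follows that $Y\le2|\Omega|^{1/2}+4\|\mu\|$. Take $k=N-1$, add the error $\delta Y$ of the last solve, and apply Lemma 5.1. $\square$

**Corollary 5.5.** *Let $\Omega=B$, and measure the $H^1_0$-error in the worst case over $\mathcal F$.*

*(a) With the best choice of path parameters, Algorithm 1.1 has error of exact order $N^{-1/2}$ after $N$ exact Poisson solves.*

*(b) For fixed $L\ge5$, the best isotropic splitting method with $L_k\le L$ has error of exact order $N^{-1}$ after $N$ exact Poisson solves.*

*(c) For $\delta\le1/(12W^2)$, Theorem 4.2 is sharp up to the factor $\log(1/\delta)$.*

*Proof.* For (a), combine Theorems 3.2 and 5.2. For (b), combine Theorems 3.3 and 5.4. For (c), apply Theorem 5.4 with $N=\lfloor W\rfloor$. $\square$

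## 6. Conclusions

On a ball and for bounded loads, the penalty splitting schemes of [14] need of the order of $\varepsilon^{-2}$ Poisson solves to guarantee the error $\varepsilon$, and no update of the path parameter improves this order. Changing the splitting reduces the count to $\varepsilon^{-1}$, which is optimal among isotropic methods with uniformly Lipschitz rules. Isotropic Newton-type methods which tolerate inexact solves can go substantially below this count only by increasing the contrast of their linear systems, as quantified by (4.2). These bounds are consistent with the linear convergence of splitting for fixed $\gamma$, and with mesh independent iteration counts for a fixed tolerance.

The results count elliptic solves in function space. They do not bound arithmetic cost, and they do not cover nonlinear multigrid or domain decomposition methods. It remains open whether the exponent $n/(n-1)$ in Theorem 4.4 can be lowered to $1$, and whether the exponents in Remark 4.3 are attained.

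## References

[1] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, 1982.

[2] A. Azevedo and L. Santos, Lagrange multipliers and transport densities, *J. Math. Pures Appl.* 108 (2017), 592–611.

[3] P. Barros, V. Guigues, R. Behling and L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451, 2026.

[4] M. Bebendorf and W. Hackbusch, Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients, *Numer. Math.* 95 (2003), 1–28.

[5] A. Beck and M. Teboulle, A fast dual proximal gradient algorithm for convex minimization and applications, *Oper. Res. Lett.* 42 (2014), 1–6.

[6] A. Das Sarma, S. Holzer, L. Kor, A. Korman, D. Nanongkai, G. Pandurangan, D. Peleg and R. Wattenhofer, Distributed verification and hardness of distributed approximation, *SIAM J. Comput.* 41 (2012), 1235–1265.

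[7] E. B. Davies, Explicit constants for Gaussian upper bounds on heat kernels, *Amer. J. Math.* 109 (1987), 319–333.

[8] D. Davis and W. Yin, Convergence rate analysis of several splitting schemes, in *Splitting Methods in Communication, Imaging, Science, and Engineering*, Springer, 2016, 115–163.

[9] L. De Pascale, L. C. Evans and A. Pratelli, Integral estimates for transport densities, *Bull. London Math. Soc.* 36 (2004), 383–395.

[10] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[11] R. Glowinski, *Numerical Methods for Nonlinear Variational Problems*, Springer, 1984.

[12] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.

[13] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* 73 (1967), 957–961.

[14] M. Hintermüller and J. Rasch, Several path-following methods for a class of gradient constrained variational inequalities, *Comput. Math. Appl.* 69 (2015), 1045–1067.

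[15] A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992), 153–175.

[16] Y. Ouyang and Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Math. Program.* 185 (2021), 1–35.

[17] I. P. A. Papadopoulos and M. Hintermüller, Mesh-dependent iteration count growth in primal-dual active set strategies, arXiv:2607.26622, 2026.

[18] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, Optimal algorithms for smooth and strongly convex distributed optimization in networks, *Proc. 34th International Conference on Machine Learning*, 2017.

[19] M. Schmidt, N. Le Roux and F. Bach, Convergence rates of inexact proximal-gradient methods for convex optimization, *Advances in Neural Information Processing Systems* 24, 2011.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
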